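# Critical cost bound of MPC for tracking without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) for tracking can dispense with terminal ingredients by imposing a bound $\eta$ on the predicted tracking cost. We determine how fast $\eta$ may grow with the horizon $N$ if initial feasibility is to guarantee recursive feasibility and stability. For nonlinear systems that satisfy the usual assumptions and a regularity condition on the constraints, the largest such bound is $c^*N+o(N)$. Here, $c^*$ is the least average cost of an infinite admissible trajectory from which the target cannot be reached. If there is no such trajectory, one horizon works for all $\eta$. For unstable single-input linear systems with input saturation, quadratic cost, wide state constraints and a generic spectrum, we express $c^*$ through the frequency response and find the order of the remainder. It is bounded if all unstable poles are real. If they form one complex pair, it is an explicit negative multiple of the iterated logarithm $\log^*N$, up to a bounded term.

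## I. Introduction

Model predictive control (MPC) computes its input from a finite-horizon optimal control problem. *MPC for tracking* [1] also optimizes over an artificial steady state, which makes feasibility independent of the external reference. The variant of Soloperto, Köhler and Allgöwer [2] needs no terminal ingredients. Instead, it requires the predicted tracking cost to be at most $\eta$.

Ehmann, Köhler and Allgöwer [3], building on [4], show that this scheme is asymptotically optimal if $\eta$ is large enough. Their stability result, however, requires $N>\frac{\eta}{\sigma}\max\{1,\gamma-1\}$, where $\sigma$ and $\gamma$ are local controllability constants. They close by asking for a relation between $\eta$ and $N$ that leaves one parameter to design. This suggests a sharper question: *for a given system, what is the largest cost bound that a horizon $N$ supports?*

Sufficient conditions are well known for a fixed reference. They rest on the sublevel set argument of Limon et al. [5], used without terminal costs in [6] and refined in [7], [8] and recently [9], the last two with a tail cost. The argument charges each step outside a neighbourhood of the reference with the smallest stage cost possible there. In our notation, it gives at best $\eta\le\sigma N-O(1)$. The behaviour of the value function near the boundary of the viability kernel is studied in [6]. To our knowledge, the exact growth of the supported cost bound has not been determined, even for a fixed reference.

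In this work, we show that the exact slope is an average cost $c^*\ge\sigma$ along trajectories that satisfy the constraints forever but cannot reach the target (Theorem 1). Under a regularity condition, the rule $\eta=cN$ works for all large $N$ if $c<c^*$, and for no $N$ if $c>c^*$. For a class of saturated single-input linear systems, we compute $c^*$ and the order of the remainder (Theorem 2). The ratio $c^*/\sigma$ can be arbitrarily large. We also give cases in which exceeding the critical bound destroys recursive feasibility from states that could have been stabilized (Proposition 1).

*Notation:* We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\mathbb I_{a:b}$ for the integers from $a$ to $b$. For $t\in\mathbb R$, $\{t\}$ is the fractional part and $\|t\|$ the distance to the nearest integer. The iterated logarithm $\log^*t$ is the number of applications of $\ln$ needed to bring $t$ to at most $1$. Constants in $O(\cdot)$ are independent of horizons, trajectories, references and phases.

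## II. Problem formulation

We consider $x_{k+1}=f(x_k,u_k)$ with continuous $f$ and a compact constraint set $\mathbb Z$, whose projection onto the states is $X$. A *trajectory* of length $N\le\infty$ is a solution with $(x_k,u_k)\in\mathbb Z$ for $0\le k<N$. The initial states of such trajectories form the set $\mathcal X_N^{\rm s}$.

The references $r=(x_r,u_r)$ range over a compact set $\mathbb S\subset\operatorname{int}\mathbb Z$ of steady states, and $r_{\rm d}=(x_{\rm d},u_{\rm d})\in\mathbb S$ is the target. The stage cost $\ell$ and the offset cost $T$ are continuous and nonnegative. Let
$$J_N(x,u,r)=\sum_{k=0}^{N-1}\ell(x_k,u_k,r),\qquad V_N(x,r)=\min_uJ_N(x,u,r),$$
where the minimum is over trajectories from $x$ and $\min\emptyset=\infty$. By compactness, finite minima are attained and $V_\infty=\sup_NV_N$. Put $\ell^*=V_1$. The first three assumptions are taken from [3].

**Assumption 1.** There are $c_1,c_2>0$ with $c_1|x-x_r|^2\le\ell^*(x,r)\le c_2|x-x_r|^2$ on $X\times\mathbb S$.

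**Assumption 2.** There are $\sigma>0$ and $\gamma>1$ such that $\ell^*(x,r)\le\sigma$ implies $V_N(x,r)\le\gamma\ell^*(x,r)$ for all $N$.

**Assumption 3.** $T(r_{\rm d})=0$, and there are $c_3,c_4>0$ such that for all $r\in\mathbb S$ and $\theta\in[0,1]$ some $\hat r\in\mathbb S$ satisfies
$$|\hat r-r|\le c_3\theta|r-r_{\rm d}|,\qquad T(\hat r)\le T(r)-c_4\theta|r-r_{\rm d}|^2 .$$

Taking $\theta=1$ gives $T(r)\ge c_4|r-r_{\rm d}|^2$.

We call $x$ *recoverable* if $V_\infty(x,r_{\rm d})<\infty$. By Assumptions 1 and 2, this holds exactly if some trajectory from $x$ converges to $x_{\rm d}$. We call $x$ *trapped* if it lies in $\mathcal X^{\rm s}_\infty$ and is not recoverable. Every state of an infinite trajectory from a trapped state is trapped.

The regularity condition states that recovery survives small feasible perturbations.

**Assumption 4.** For every recoverable $x$ there are a neighbourhood $\mathcal O$ and $k\in\mathbb N$ such that $V_\infty(\cdot,r_{\rm d})$ is bounded on $\mathcal O\cap\mathcal X_k^{\rm s}$.

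To verify it, take a trajectory of length $k$ from $x$ with $c_2|x_{k-1}-x_{\rm d}|^2<\sigma$. It suffices that nearby states of $\mathcal X_k^{\rm s}$ have nearby trajectories. For linear $f$ and polytopic $\mathbb Z$ this always holds, since the solution set of a solvable system of linear inequalities is Lipschitz in its right-hand side [10]. For nonlinear $f$ and $\mathbb Z=X\times U$, the same inputs can be reused if $f(X,U)\subseteq X$, or if the trajectory can be chosen with $x_1,\dots,x_{k-1}\in\operatorname{int}X$.

## III. MPC for tracking

For $\eta\in(0,\infty]$ and a scaling $\lambda(N)\ge1$, the scheme of [2], [3] solves
$$H(x)=\min_{u,\;r\in\mathbb S}\ J_N(x,u,r)+\lambda(N)T(r)\quad\text{s.t.}\quad J_N(x,u,r)\le\eta \tag{1}$$
over trajectories of length $N$ and applies the first input. We denote the feasible set by $\mathcal X_{N,\eta}$ and the closed-loop state by $x(t)$.

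We call $(N,\eta)$ *valid* if, for any choice of minimizers, (1) is recursively feasible and $x_{\rm d}$ is exponentially stable on all of $\mathcal X_{N,\eta}$. This is the guarantee of [3, Thm. 1]. Validity need not be monotone in $\eta$, so we study both
$$\eta_N^-=\sup\{\bar\eta:(N,\eta)\text{ is valid for all }\eta\in(0,\bar\eta]\},\qquad \eta_N^+=\sup\{\eta:(N,\eta)\text{ is valid}\}.$$

The following two lemmas adapt known arguments. The first, which follows [3, Lem. 1] and [4], shows that recoverability does not depend on the reference.

**Lemma 1.** Let Assumptions 1–3 hold. There is $M_0$ with $V_\infty(x,r')\le M_0(1+V_\infty(x,r))$ for all $x\in X$ and $r,r'\in\mathbb S$.

The proof is in Appendix A.

Put $q=1-1/\gamma$ and fix $N_0\ge2$ with $\gamma^2q^{N_0-1}\le\frac12$. For $N\ge N_0$, call an optimal trajectory for $V_N(x,r)$ *settled* if $\ell^*(x_k,r)\le\sigma$ for some $k\le N-N_0$. Let $\Gamma_N$ be the infimum, over all $x$ and $r$, of the costs of unsettled optimal trajectories.

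**Lemma 2.** Let Assumptions 1–3 hold and $N\ge N_0$. Then $\eta_N^-\ge\Gamma_N$. If every optimal trajectory is settled, $(N,\infty)$ is valid as well.

*Proof.* We combine the arguments of [8] and [2]. Let $\eta<\Gamma_N$, or let every optimal trajectory be settled. A solution $(u,r)$ of (1) is optimal for $V_N(x,r)$, and hence settled. Let $\ell_k$ be its stage costs, $W_k=V_{N-k}(x_k,r)$ its tail costs, and $p$ the first index with $\ell^*(x_p,r)\le\sigma$. Then $W_p\le\gamma\min\{\sigma,\ell_0\}$.

For $k\ge p$ we have $W_k\le\gamma\ell_k$. This follows from Assumption 2 if $\ell^*(x_k,r)\le\sigma$, and from $W_k\le\gamma\sigma$ otherwise. Thus $W_{k+1}\le qW_k$, and $\ell_{N-1}\le\gamma q^{N-1-p}\min\{\sigma,\ell_0\}\le\sigma$. Replacing the last step by two steps of total cost at most $\gamma\ell_{N-1}$ gives
$$V_N(x_1,r)\le V_N(x,r)-(1-\gamma^2q^{N-1-p})\,\ell_0 . \tag{2}$$
Hence (1) is feasible at $x_1$, and $H(x_1)\le H(x)-\ell_0/2$.

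Next, let $d=|r-r_{\rm d}|$ and suppose $|x-x_r|<\theta d$. If $\theta>0$ is small enough, independently of $x$ and $r$, the reference $\hat r$ of Assumption 3 satisfies $\ell^*(x,\hat r)\le\sigma$ and
$$V_N(x,\hat r)\le\gamma c_2(1+c_3)^2\theta^2d^2<\min\{\eta,\,c_4\theta d^2\}.$$
Then $\hat r$ is feasible and strictly better than $r$, a contradiction. So $|x-x_r|\ge\theta d$, which yields $a|x-x_{\rm d}|^2\le\ell_0\le H(x)$ with $a=c_1/(1+1/\theta)^2$.

Finally, $H(x)\le C|x-x_{\rm d}|^2$ on $\mathcal X_{N,\eta}$ for some $C$. Near $x_{\rm d}$ this follows from the candidate $r_{\rm d}$, and elsewhere from boundedness of $H$. These inequalities imply exponential stability. ∎

## IV. Critical slope

This section contains the result for nonlinear systems. Define
$$c^*(r)=\inf\ \liminf_{n\to\infty}\tfrac1nJ_n(x,u,r),\qquad c^*=\inf_{r\in\mathbb S}c^*(r),$$
where the first infimum is over all infinite trajectories from trapped states. Thus $c^*=\infty$ exactly if no state is trapped. The constant depends on neither $T$ nor $\lambda$.

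**Theorem 1.** Let Assumptions 1–3 hold. Then $c^*\ge\sigma$, and $\eta_N^+\le c^*N$ for every $N$. If Assumption 4 also holds, then
$$\lim_{N\to\infty}\frac{\eta_N^-}{N}=\lim_{N\to\infty}\frac{\eta_N^+}{N}=c^* .$$
If, in addition, no state is trapped, there is $N_1$ such that $(N,\eta)$ is valid for all $N\ge N_1$ and all $\eta\in(0,\infty]$.

*Proof.* By Assumption 2 and Lemma 1, a trapped state has $\ell^*(x,r)>\sigma$ for all $r$. Hence $c^*\ge\sigma$.

Let $\eta>c^*N$. Choose a trapped trajectory and a reference whose lower average cost is below $\eta/N$, and cut the trajectory into blocks of length $N$. Some block costs at most $\eta$. Its first state is both feasible and trapped, so $(N,\eta)$ is not valid.

Now let Assumption 4 hold and fix $0<c<c^*$. We claim that some $M\in\mathbb N$ has the following property.

> For every $r\in\mathbb S$ and every trajectory of length $M$ with $V_\infty(x_0,r_{\rm d})>M$, there is $n\in\mathbb I_{1:M}$ with $J_n(x_0,u,r)\ge cn$.

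Otherwise there is a counterexample for each $M$. A diagonal subsequence converges to a reference and an infinite trajectory with $J_n\le cn$ for all $n$. By Assumption 4, its initial state is not recoverable. That state is therefore trapped, which contradicts $c<c^*$.

Consider an unsettled optimal trajectory for $V_N(x,r)$. Its tails are optimal, so for $k\le N-N_0$,
$$V_\infty(x_k,r)\ge V_{N-k}(x_k,r)\ge\sigma(N-N_0-k).$$
By Lemma 1, there is a constant $N_1\ge\max\{M,N_0\}$ with $V_\infty(x_k,r_{\rm d})>M$ for all $k\le N-N_1$. Applying the claim repeatedly covers $\mathbb I_{0:N-N_1}$ by consecutive blocks, each of average cost at least $c$. Hence $\Gamma_N\ge c(N-N_1)$, and Lemma 2 gives the limits.

If no state is trapped, the same compactness argument gives $M$ such that no trajectory of length $M$ has $V_\infty(x_0,r_{\rm d})>M$. Then every optimal trajectory of length $N\ge N_1$ is settled, and Lemma 2 applies. ∎

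The passage from asymptotic averages to blocks of bounded length is a familiar device in ergodic theory, cf. [11]. It applies here because an optimal trajectory that fails to settle must stay where recovery is expensive.

Theorem 1 identifies the slopes for which a single design parameter suffices.

**Corollary 1.** Let Assumptions 1–4 hold, let $\ell$ be uniformly Lipschitz in $r$ (as implied by [3, Assm. 4]), and let $\lambda(N)\to\infty$. Set $\eta=cN$. If $c>c^*$, no horizon is valid. If $0<c<c^*$, all large horizons are valid, every recoverable $x$ is feasible for large $N$, and its closed loop satisfies
$$\lim_{N\to\infty}\sum_{t=0}^\infty\ell(x(t),u(t),r_{\rm d})=V_\infty(x,r_{\rm d}).$$

*Proof.* The claims on validity are part of Theorem 1. Let $\bar V=V_\infty(x,r_{\rm d})$, and take a valid horizon with $cN\ge\max\{\bar V,\gamma\sigma\}$. Then $r_{\rm d}$ is feasible at $x$, and $H(x(t))\le H(x)\le\bar V$.

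Along this closed loop, the proof of Lemma 2 applies with $p\le\bar V/\sigma$ and with $\theta$ and $C$ independent of $N$. Hence the optimal references $r(t)$ satisfy
$$c_4\lambda(N)|r(t)-r_{\rm d}|^2\le H(x(t))\le\bar V\bar q^{\,t}$$
with $\bar q<1$ independent of $N$. By (2) and the Lipschitz property, the closed-loop cost is at most
$$\frac{\bar V}{1-\gamma^2q^{N-1-\bar V/\sigma}}+O\big(\lambda(N)^{-1/2}\big)$$
for fixed $x$ and large $N$. It is at least $\bar V$ by definition. ∎

**Remark 1.** A single reference close to a trapped state makes $c^*$ small. This can be avoided by letting the bound depend on the reference. Under Assumptions 1–4, let $c(\cdot)$ be continuous with $0<c(r)<c^*(r)$. The proofs of Lemma 2 and Theorem 1 apply with $c(r)$ in place of $c$. They show that the constraint $J_N\le c(r)(N-N_1)$ gives a valid scheme for a suitable $N_1$ and all $N>N_1$.

## V. Second-order estimate for saturated linear systems

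We now compute $c^*$ and refine the limit in Theorem 1. Let $f(x,u)=Ax+Bu$ with scalar $u$, $x=(x^{\rm u},x^{\rm s})$, $A=\operatorname{diag}(A_{\rm u},A_{\rm s})$ and $B=(B_{\rm u},B_{\rm s})$. The matrices $A_{\rm u}^{-1}$ and $A_{\rm s}$ are Schur, and the stable block may be absent. For a bounded input sequence put
$$\xi_k(u)=-\sum_{i\ge0}A_{\rm u}^{-i-1}B_{\rm u}u_{k+i},\qquad \mathcal C=\{\xi_0(u):|u_k|\le1\text{ for all }k\}.$$
Then $\xi_k(u)$ solves the unstable subsystem, and $\mathcal C$ is compact and convex. Let $\mathcal P$ be the set of eigenvalues $\zeta=|\zeta|e^{\mathrm i\pi\alpha_\zeta}$ of $A_{\rm u}$ with $\alpha_\zeta\in[0,1]$.

**Assumption 5.**

1. $(A_{\rm u},B_{\rm u})$ is controllable. The eigenvalues in $\mathcal P$ are simple and have distinct moduli.
2. There is $b>0$ with $\|j\alpha_\zeta\|\ge bj^{-3/2}$ for all $j\in\mathbb N$ and all non-real $\zeta\in\mathcal P$.
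3. $\mathbb Z=X_{\rm u}\times X_{\rm s}\times[-1,1]$ with polytopes satisfying $\mathcal C\subset\operatorname{int}X_{\rm u}$ and $A_{\rm s}X_{\rm s}+B_{\rm s}[-1,1]\subset\operatorname{int}X_{\rm s}$.
4. $\ell=(x-x_r)^\top Q(x-x_r)+R(u-u_r)^2$ with $Q\succ0$ and $R\ge0$. The set $\mathbb S$ consists of all steady states with $|u_r|\le1-\varepsilon$, where $\varepsilon\in(0,1]$.

Item 2 holds for almost every angle and for every quadratic irrational $\alpha_\zeta$. The case $\varepsilon=1$ is standard MPC with a cost bound. Assumption 5 implies Assumptions 1, 2 and 4, because the cost is quadratic, a stabilizing linear feedback is admissible near $\mathbb S$, and $\mathbb Z$ is a polytope.

We recall the geometry of $\mathcal C$, cf. [12]. Every trajectory of length $n$ satisfies
$$x_0^{\rm u}=-\sum_{k<n}A_{\rm u}^{-k-1}B_{\rm u}u_k+A_{\rm u}^{-n}x_n^{\rm u}. \tag{3}$$
Hence $\mathcal X^{\rm s}_\infty=\mathcal C\times X_{\rm s}$. By controllability, $0\in\operatorname{int}\mathcal C$, and by (3), $x_n^{\rm u}\in\operatorname{int}\mathcal C$ implies $x_0^{\rm u}\in\operatorname{int}\mathcal C$. Conversely, the points $\xi_0(u)$ with finitely supported admissible $u$ form a dense convex subset of $\mathcal C$. They therefore include its interior, and they can be steered to zero. With Lemma 1, the trapped set is exactly $\partial\mathcal C\times X_{\rm s}$.

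For a vector $w$, define the switching function and its amplitude by
$$y_k=-w^\top A_{\rm u}^{-k-1}B_{\rm u}=\sum_{\zeta\in\mathcal P}a_\zeta|\zeta|^{-k}\sin\pi(k\alpha_\zeta+\psi_\zeta),\qquad m_k=\max_{\zeta\in\mathcal P}a_\zeta|\zeta|^{-k}. \tag{4}$$
Here $a_\zeta\ge0$, and $\psi_\zeta=\pm\frac12$ for real $\zeta$. By item 1, all amplitudes and phases occur for some $w$, and $|w^\top A_{\rm u}^{-k}|=O(m_k)$. Since $w^\top\xi_0(u)=\sum_ky_ku_k$, the maximum of $w^\top x^{\rm u}$ over $\mathcal C$ is $h(w)=\sum_k|y_k|$.

A single mode $\zeta$ thus produces the *square wave*
$$s_k=(-1)^{\lfloor t_k\rfloor},\qquad t_k=k\alpha_\zeta+\psi_\zeta,$$
and $\xi_0(s)\in\partial\mathcal C$. To express its cost, let $G(\omega)=(e^{\mathrm i\omega}I-A)^{-1}B$ and
$$\Phi(\omega)=R+G(\omega)^*QG(\omega)=\sum_{j=-\infty}^\infty\varphi_je^{\mathrm ij\omega}.$$
The coefficients $\varphi_j=\varphi_{-j}$ are real and decay exponentially, and $\varphi_0>0$ is the mean of $\Phi$. Define
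$$c(\zeta)=\begin{cases}\varepsilon^2\Phi(0),&\zeta>1,\\ \Phi(\pi),&\zeta<-1,\\ \dfrac8{\pi^2}\displaystyle\sum_{j=1,3,5,\dots}\frac{\Phi(j\pi\alpha_\zeta)}{j^2},&\zeta\notin\mathbb R.\end{cases}$$

The input can leave saturation when the switching function is almost zero. The next lemma counts these instants.

**Lemma 3.** Let $\alpha$ satisfy $\|j\alpha\|\ge bj^{-3/2}$ for all $j\in\mathbb N$. Fix $C_0,\delta>0$, $\beta\in(0,1)$ and $\rho>1$.

(a) For all $\chi\in\mathbb R$ and $n\in\mathbb N$, at most $\log^*n+O(1)$ indices $j\in\mathbb I_{1:n}$ satisfy $\|\chi+j\alpha\|\le C_0\beta^j$.

(b) For all $n\in\mathbb N$ there are $\chi$ and $\mathcal J\subseteq\mathbb I_{1:n}$ with $|\mathcal J|\ge\log^*n-O(1)$ and $\sum_{j\in\mathcal J}\rho^j\|\chi+j\alpha\|\le\delta$.

Each such instant saves at most $\varphi_0$, up to a bounded total error.

**Lemma 4.** Let Assumption 5 hold, and fix $C_0>0$ and $\beta\in(0,1)$. Let $s$ be a square wave of $\zeta\in\mathcal P$. For a finite integer interval $I$, let $j(k)$ be the distance from $k$ to the nearest integer outside $I$. If a trajectory satisfies $u_k=s_k$ for all $k\in I$ with $\|t_k\|>C_0\beta^{j(k)}$, then
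$$\min_{r\in\mathbb S}\sum_{k\in I}\ell(x_k,u_k,r)=c(\zeta)|I|-\varphi_0\sum_{k\in I}(1-u_k^2)+O(1).$$
Up to $O(1)$, the minimum is attained at $u_r=(1-\varepsilon)s_0$ if $\zeta>1$, and at $u_r=0$ otherwise.

Finally, unsettled optimal trajectories follow a switching function over almost the whole horizon.

**Lemma 5.** Let Assumption 5 hold. There is $C_1$ such that, for every unsettled optimal trajectory of length $N\ge C_1$, there are $w$ and an integer $L\in[N-C_1,N]$ with the following property. For all $k<L$, we have $m_k>1$, and $u_k=\operatorname{sgn}y_k$ whenever $|y_k|>C_1$.

The lemmas are proved in Appendices B–D. Together they give the second-order estimate.

**Theorem 2.** Let Assumptions 3 and 5 hold. Then $c^*=\min_{\zeta\in\mathcal P}c(\zeta)$, and the following hold as $N\to\infty$.

(i) If only real poles attain the minimum, then $\eta_N^\pm=c^*N+O(1)$.

(ii) If a non-real pole attains the minimum, then
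$$\varphi_0\log^*N-O(1)\le c^*N-\eta_N^\pm\le2|\mathcal P|\varphi_0\log^*N+O(1).$$

(iii) If the unstable poles form a single complex pair, then
$$\eta_N^\pm=c^*N-\varphi_0\log^*N+O(1).$$

*Proof.* Let $\bar c=\min_\zeta c(\zeta)$.

*Lower bounds.* Take an unsettled optimal trajectory, with $w$ and $L$ from Lemma 5. Since the moduli are distinct, $\mathbb I_{0:L-1}$ splits into intervals $I_\zeta$, possibly empty, on which $m_k=a_\zeta|\zeta|^{-k}$.

On $I_\zeta$, the sequences $1/m_k$ and $a_{\zeta'}|\zeta'|^{-k}/m_k$ for $\zeta'\ne\zeta$ are bounded by $1$ and are geometric with ratio different from $1$. They are therefore $O(\beta^{j(k)})$ for some $\beta<1$ that depends only on $A_{\rm u}$. By (4), Lemma 5 and $|\sin\pi t|\ge2\|t\|$, we have $u_k=s_k$ unless $\|t_k\|\le C_0\beta^{j(k)}$, for a constant $C_0$.

For real $\zeta$ we have $\|t_k\|=\frac12$, so there are $O(1)$ exceptions. For non-real $\zeta$, Lemma 3(a), applied from both ends of $I_\zeta$, allows at most $2\log^*|I_\zeta|+O(1)$ exceptions. Lemma 4 gives
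$$V_N(x,r)\ge\bar cN+\sum_{\zeta\in\mathcal P\setminus\mathbb R}\Big[(c(\zeta)-\bar c)|I_\zeta|-2\varphi_0\log^*|I_\zeta|\Big]-O(1).$$
A bracket with $c(\zeta)>\bar c$ is bounded below by a constant.

In case (iii), the only perturbation is $1/m_k\le|\zeta|^{k+1-L}$. Lemma 3(a) is then needed from the right end only, and the factor $2$ disappears. By Lemma 2, all the stated lower bounds on $\eta_N^-$ hold with $\bar c$ in place of $c^*$.

*The slope.* Theorem 1 now gives $c^*\ge\bar c$. Square waves generate trapped trajectories, so Lemma 4 gives $c^*\le\bar c$. Since $\eta_N^+\le c^*N$, this also proves (i).

*Upper bounds.* Let a non-real $\zeta$ attain the minimum, and put $\rho=|\zeta|$. Fix $\kappa_0>0$ with $(1+\kappa_0)\mathcal C\subseteq X_{\rm u}$, and let
$$\mu=\min_t\big(|\sin\pi t|+\rho^{-1}|\sin\pi(t+\alpha_\zeta)|\big)>0 .$$
Apply Lemma 3(b) with $n=N$ and $\delta=\kappa_0\mu/(2\pi)$. Choose $w$ with $y_k=\rho^{-k}\sin\pi t_k$ and $t_N=-\chi$. For $\kappa\in[0,\kappa_0]$ define
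$$u_k^\kappa=\begin{cases}0,&N-k\in\mathcal J,\\ s_k,&\text{all other }k<N,\\(1+\kappa)s_k,&k\ge N.\end{cases}$$
The first $N$ inputs are admissible from $(\xi_0(u^\kappa),0)$, because $\xi_k(u^\kappa)\in(1+\kappa)\mathcal C$. For $\kappa=0$ we have $\xi_0(u^0)\in\mathcal C$. For $\kappa=\kappa_0$,
$$w^\top\xi_0(u^{\kappa_0})-h(w)=\kappa_0\sum_{k\ge N}|y_k|-\sum_{j\in\mathcal J}|y_{N-j}|\ge\rho^{-N}(\kappa_0\mu-\pi\delta)>0 .$$
So $\xi_0(u^\kappa)\in\partial\mathcal C$ for some $\kappa$, and $\bar x=(\xi_0(u^\kappa),0)$ is trapped. Lemma 4 applies on $\mathbb I_{0:N-1}$ with $C_0=\delta$ and $\beta=1/\rho$. It gives
$$V_N(\bar x,0)\le c^*N-\varphi_0\log^*N+O(1). \tag{5}$$
No $\eta$ above this value is valid, which completes (ii) and (iii). ∎

In cases (ii) and (iii), the rule $\eta=c^*N-C$ eventually fails for every constant $C$. The effect is very slow, since $\log^*N\le3$ for $N\le10^6$.

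The upper bounds so far use trapped initial states, which no controller could stabilize. The next result shows that recoverable states can be affected too.

**Proposition 1.** Let Assumptions 3 and 5 hold, and let $\zeta_1\in\mathcal P$ have the smallest modulus. Suppose that either

(a) the unstable poles form a single complex pair, and $\underline\eta_N=c^*N-\varphi_0\log^*N$, or

(b) $c(\zeta_1)>c^*$, and $\underline\eta_N=c^*N$.

Then there is $C$ such that, whenever $\underline\eta_N+C\le\eta\le c(\zeta_1)N-C$, the closed loop from some recoverable $x\in\mathcal X_{N,\eta}$ reaches a state at which (1) is infeasible.

The proof is in Appendix E.

## VI. Examples: Unstable systems with input saturation

In all examples, $T(r)=u_r^2$, and $X_{\rm u}$ is a box with $\mathcal C$ in its interior.

*One real pole.* Let $x_{k+1}=2x_k+u_k$, $Q=1$, $R=9$ and $\varepsilon=0.1$. Then $c^*=\varepsilon^2(1+R)=0.1$, so the shortest valid horizon is $10\eta+O(1)$.

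The state $x=1$ is trapped and $x_r=0.9$ is a reference state, which forces $\sigma<\varepsilon^2=0.01$. Moreover, $\gamma$ is at least the Riccati solution $14+\sqrt{205}>28$. The sublevel set argument therefore requires $N>100\eta$, and the condition in [3] requires $N>2700\eta$. For general $R$, we have $c^*/\sigma>1+R$.

Here $c^*(r)=10(1-|u_r|)^2$. At the target, Remark 1 thus permits almost $100$ times the slope of a constant bound.

*Two real poles.* Let $A=\operatorname{diag}(2,-\frac32)$, $B=(1,1)^\top$, $Q=I$, $R=1$ and $\varepsilon=0.1$. Then $c^*=c(2)=0.0216$ and $c(-\frac32)=46/9$. By Proposition 1, the rule $\eta=N$ loses feasibility from some recoverable state for every large $N$. With the reference fixed at the origin, $c^*=2.16$, and the same rule is valid for every large $N$. The failure is thus caused by the artificial references.

*A complex pair.* Let $A$ be twice the planar rotation by $\pi\alpha$ with $\alpha=(\sqrt5-1)/2$, and let $B=(1,0)^\top$, $Q=I$ and $R=0$. Then $\varphi_j=2^{-|j|}\cos(j\pi\alpha)/3$, and for every $\varepsilon$,
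$$\eta_N^\pm=c^*N-\tfrac13\log^*N+O(1),\qquad c^*\approx0.503 .$$

## VII. Conclusion

Under Assumptions 1–4, the cost bound that a horizon supports grows at the rate of the cheapest trapped trajectory. If no state is trapped, the bound is unnecessary for long horizons. For the linear systems of Assumption 5, the rate is the cost of a square wave at the frequency of an unstable pole, and the remainder is either bounded or of order $\log^*N$. The results are asymptotic. In particular, the offset $N_1$ in Theorem 1 comes from a compactness argument, and computable estimates of it would be needed to certify a given short horizon.

## Appendix

### A. Proof of Lemma 1

Let $\delta=\frac12\sqrt{\sigma/c_2}$, and choose $\theta\in(0,1]$ with $c_3\theta\operatorname{diam}\mathbb S\le\delta$. While $|r-r_{\rm d}|>\delta$, the step $r\mapsto\hat r$ lowers $T$ by at least $c_4\theta\delta^2$. Since $T$ is bounded, any two references are joined, via $r_{\rm d}$, by a chain of uniformly bounded length whose steps have size at most $\delta$.

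If $V_\infty(x,r)<\infty$, an optimal trajectory comes within $\delta$ of $x_r$ after at most $V_\infty(x,r)/(c_1\delta^2)$ steps. At that state, $\ell^*\le4c_2\delta^2=\sigma$ for the next reference of the chain, and hence $V_\infty\le\gamma\sigma$ for that reference. Repeating this along the chain reaches a state with $V_\infty(\cdot,r')\le\gamma\sigma$ in $O(1+V_\infty(x,r))$ steps. The claim follows because $\ell$ is bounded. ∎

### B. Proof of Lemma 3

(a) If $j<j'$ both satisfy the inequality, then $b(j')^{-3/2}\le\|(j'-j)\alpha\|\le2C_0\beta^j$. Hence $j\le K\ln j'$ for a constant $K\ge1$. In particular, $j'\le2Kt$ with $t\ge2K$ implies $j\le2K\ln t$. Start with $t=n$ and go down through the indices. After at most $\log^*n$ steps we have $t<2K$, and fewer than $4K^2$ indices remain.

(b) Fix a large integer $j_1$. By Dirichlet's approximation theorem, choose $j_{i+1}$ with
$$1\le j_{i+1}-j_i\le\rho^{2j_i},\qquad\|(j_{i+1}-j_i)\alpha\|\le\rho^{-2j_i}.$$
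If $n<j_1$, take $\mathcal J=\emptyset$. Otherwise let $j_p\le n<j_{p+1}$, $\mathcal J=\{j_1,\dots,j_p\}$ and $\chi=-j_p\alpha$. Then $\|\chi+j_i\alpha\|\le\rho^{-2j_i}/(1-\rho^{-2})$. The weighted sum is thus $O(\rho^{-j_1})$, which is at most $\delta$ for large $j_1$.

Moreover, $j_{i+1}\le e^{Kj_i}$ for some $K\ge1$, and hence $2Kj_{i+1}\le e^{2Kj_i}$. Therefore $\log^*n\le\log^*(2Kj_{p+1})\le p+\log^*(2Kj_1)$. ∎

### C. Proof of Lemma 4

*Reduction to a quadratic form.* Write $v=u_r$ and $F(u)=\sum_{k,l\in I}\varphi_{k-l}u_ku_l$. Let $z$ be the bounded two-sided solution of the system whose input is $u-v$ on $I$ and zero elsewhere. By Parseval's identity, its total quadratic cost is $F(u-v)$.

Outside $I$, $z$ decays exponentially. On $I$, the difference $x_k-x_r-z_k$ is a uniformly bounded solution of the unforced system, so it decays exponentially in $j(k)$. Hence
$$\sum_{k\in I}\ell(x_k,u_k,r)=F(u-v)+O(1)=F(u)+\Phi(0)\Big(v^2|I|-2v\sum_{k\in I}u_k\Big)+O(1). \tag{6}$$

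*Real poles.* Here $u$ and $s$ differ at $O(1)$ indices. Up to $O(1)$, (6) equals $\Phi(0)(s_0-v)^2|I|$ for $\zeta>1$, and $(\Phi(\pi)+\Phi(0)v^2)|I|$ for $\zeta<-1$. This proves the claim for real $\zeta$. From now on, let $\zeta$ be non-real and $\alpha=\alpha_\zeta$.

*The reference.* We use the following discrepancy bound [13, Ch. 2, Thm. 3.2]. If $\inf_{j\ge1}j^{\tau}\|j\alpha'\|>0$, then the first $n$ multiples of $\alpha'$ have discrepancy $O(n^{-1/\tau+\epsilon})$ modulo $1$, for every $\epsilon>0$.

Since $\|j\alpha/2\|\ge\|j\alpha\|/2$, this applies to $\alpha'=\alpha/2$ with $\tau=3/2$. As $s_k=1$ exactly if $\{t_k/2\}<\frac12$, we get $\sum_Is_k=O(|I|^{1/2})$, uniformly in the phase. By Lemma 3(a), the same holds for $\sum_Iu_k$. The term of (6) that involves $v$ is therefore bounded below by a constant, and it vanishes at $v=0$.

*The square wave.* Consider the triangular wave
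$$\Lambda(t)=(-1)^{\lfloor t\rfloor}(1-2\{t\})=\frac8{\pi^2}\sum_{j=1,3,\dots}\frac{\cos j\pi t}{j^2}.$$
The integer $\lfloor t_{k+i}\rfloor-\lfloor t_k\rfloor-\lfloor i\alpha\rfloor=\{i\alpha\}-\{t_{k+i}\}+\{t_k\}$ is $0$ or $1$. Thus
$$s_ks_{k+i}=\Lambda(i\alpha)+2(-1)^{\lfloor i\alpha\rfloor}\big(\{t_{k+i}\}-\{t_k\}\big).$$
The last term telescopes in $k$, as in Hecke's bounded remainder theorem [14]. Summing over all $k$ with $k,k+i\in I$ gives $|I|\Lambda(i\alpha)+O(|i|)$. Therefore
$$F(s)=|I|\sum_i\varphi_i\Lambda(i\alpha)+O(1)=c(\zeta)|I|+O(1).$$

*The exceptions.* Let $d=u-s$, with support $E\subseteq I$. Then
$$F(u)-F(s)=-\varphi_0\sum_{k\in E}(1-u_k^2)+2\sum_{k\in E}d_k\sum_{l\in I\setminus\{k\}}\varphi_{k-l}s_l+\sum_{\substack{k,l\in E\\k\ne l}}\varphi_{k-l}d_kd_l .$$
It remains to bound the last two sums. Choose $j_0$ with $2C_0\beta^j<bj^{-3/2}$ for all $j\ge j_0$. Terms that involve one of the at most $2j_0$ indices $k\in E$ with $j(k)<j_0$ contribute $O(1)$.

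Let $k\in E$ with $j(k)\ge j_0$. For $1\le i<j(k)$ we have $\|t_k\|<\|i\alpha\|$, and hence $s_{k+i}=-s_{k-i}$. Since $\varphi_i=\varphi_{-i}$, all terms with $|k-l|<j(k)$ cancel in the inner sum.

If also $l\in E\setminus\{k\}$ and $j(l)\ge j(k)$, then $\|(k-l)\alpha\|\le2C_0\beta^{j(k)}$, which forces $|k-l|>j(k)$. Both sums are thus bounded by a constant multiple of $1+\sum_{k\in I}\sum_{i\ge j(k)}|\varphi_i|$, which is $O(1)$. ∎

### D. Proof of Lemma 5

The problem defining $V_N(x,r)$ is a convex quadratic program, so multipliers exist. With $e_k=x_k-x_r$, they satisfy $p_N=0$ and
$$p_k=A^\top p_{k+1}+2Qe_k+\nu_k,\qquad 1\le k<N,$$
where $\nu_k$ is an outer normal to $X$ at $x_k$. Moreover, $g_k=2R(u_k-u_r)+B^\top p_{k+1}$ satisfies $g_k(u'-u_k)\ge0$ for all $|u'|\le1$ and $0\le k<N$.

The constraint $X_{\rm s}$ is inactive for $k\ge1$, so the stable part of $p_k$ is $O(1)$. By (3), $x_k^{\rm u}$ lies within $O(|A_{\rm u}^{k-N}|)$ of $\mathcal C$. Hence $\nu_k=0$ for $k\le N'=N-N_2$, with a constant $N_2\ge1$. Solving the unstable part of the recursion forwards, with $w=A_{\rm u}^\top p_1^{\rm u}$, gives
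$$(p_{k+1}^{\rm u})^\top=w^\top A_{\rm u}^{-k-1}+O(1),\qquad g_k=-y_k+O(1),\qquad0\le k\le N'.$$
In this range, $u_k=\operatorname{sgn}y_k$ whenever $|y_k|$ exceeds a constant.

If $m_k>1$ for all $k<N'$, take $L=N'$. Otherwise let $L$ be the first index with $m_L\le1$. Then $p_{L+1}=O(1)$. The optimality conditions give
$$p_k^\top e_k-p_{k+1}^\top e_{k+1}=2\ell(x_k,u_k,r)+\nu_k^\top e_k+g_k(u_r-u_k)\ge2\ell(x_k,u_k,r).$$
Summing over $k\in\mathbb I_{L+1:N-1}$ shows that the cost after time $L$ is $O(1)$. Since the trajectory is unsettled, this cost is at least $\sigma(N-N_0-L)$. Thus $L\ge N-O(1)$. ∎

### E. Proof of Proposition 1

We first find a trapped state $\bar x=(\bar x^{\rm u},0)$ with $\min_rV_N(\bar x,r)\le\underline\eta_N+O(1)$, and a vector $w$ with $w^\top\bar x^{\rm u}=h(w)$ and $a_{\zeta_1}=1$.

In case (a), take $\bar x$ from (5) and rescale any supporting vector of $\mathcal C$ at $\bar x^{\rm u}$. In case (b), take a minimizing pole $\zeta$ and a phase for which its sine in (4) has no zero on $\mathbb I_{0:N-1}$. Let $a_{\zeta_1}=1$, set the amplitudes of all further poles to zero, and choose $a_\zeta$ so large that $\operatorname{sgn}y_k$ equals the square wave of $\zeta$ for $k<N$. By Lemma 4, $\bar x^{\rm u}=\xi_0(\operatorname{sgn}y)$ is as required.

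For $\tau\in(0,1)$, the state $x=(1-\tau)\bar x$ is recoverable. Scaling the trajectory and the reference by $1-\tau$ shows that it is feasible if $C$ is large.

Now let $t_k$ and $s_k$ belong to $\zeta_1$, and put $\rho=|\zeta_1|$ and $\delta=\min\{\frac12,\frac{\rho-1}4\}$. There are arbitrarily large $n$ with
$$\|t_{n-j}\|\ge\delta\rho^{-j}\qquad\text{for all }j\in\mathbb I_{1:N}.$$
This is immediate for real $\zeta_1$. For non-real $\zeta_1$, the excluded values of $t_n$ modulo $1$ form finitely many arcs of total length at most $\frac12$, and $(t_n)$ is dense modulo $1$.

Choose such an $n$ so large that the other modes are negligible. Precisely, we require $m_n=\rho^{-n}$, and $\operatorname{sgn}y_k=s_k$ and $|y_k|\ge\delta\rho^{-n}$ on $I=\mathbb I_{n-N:n-1}$. Then choose $\tau$ with $\tau h(w)\le\rho^{-n}$. By (3), every trajectory of length $n$ from $x$ satisfies
$$\delta\rho^{-n}\sum_{k\in I}|u_k-s_k|\le\sum_{k<n}\big(|y_k|-y_ku_k\big)\le\tau h(w)+|w^\top A_{\rm u}^{-n}x_n^{\rm u}|=O(\rho^{-n}).$$
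Hence $\sum_I|u_k-s_k|=O(1)$. By (6), the cost on $I$ differs by $O(1)$ from that of the square wave. By Lemma 4, it is at least $c(\zeta_1)N-O(1)$ for every reference, which exceeds $\eta$ if $C$ is large.

If (1) were feasible up to time $n-N$, the closed loop followed by the prediction at that time would be a trajectory of length $n$ with cost at most $\eta$ on $I$. This is a contradiction. ∎
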